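# A fast direct solver for multidimensional space-fractional diffusion equations with arbitrary variable order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a deterministic direct solver for the fractional centered difference discretization of $-\kappa(x)\Delta u+b(x)(-\Delta)^{\alpha(x)/2}u+c(x)u=f$ with zero exterior data, on a uniform grid in any dimension $d$. The order may take arbitrary values in $(0,2]$, the coefficients may take arbitrary nonnegative values with positive sum, and the $N$ unknowns may occupy any set of grid points. Let $L=\ln(N/\varepsilon)$. In $O(NL^{3d+2})$ exact arithmetic operations the solver builds an approximate inverse, which is stored and applied at cost $O(NL^{3d/2+1})$ and returns every discrete solution with relative maximum-norm error at most $\varepsilon$. The constants depend only on $d$. We also prove that well-separated blocks of the inverse have numerical rank $O(L^{d+1}+L^{3d/2})$. A variant handles skewed analytic kernels under a moment condition, including one- and two-sided Grünwald schemes with orders in a compact subset of $(1,2)$.

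## 1 Introduction

Space-fractional diffusion equations (sFDEs) are used to describe superdiffusive transport in heterogeneous aquifers [5]. The order of the equation reflects the structure of the medium. A formation made of several materials therefore calls for an order that varies in space, and there is no physical reason for it to vary continuously.

Discretizations of sFDEs lead to dense matrices. For a constant order these have a Toeplitz-like structure, on which fast methods can be built [19]. A variable order destroys this structure. Jia, Zheng and Wang [10] considered a one-sided equation in one dimension, with a Fickian term and a variable-order term. They approximated the stiffness matrix by a sum of products of diagonal and Toeplitz matrices and solved the resulting system in nearly linear time by divide and conquer. Their recursion needs a triangular matrix, so it does not reach two-sided or multidimensional problems.

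For the multidimensional variable-order fractional Laplacian, Hao, Shi, Zhang and Du [9] and Zhou and Zhang [21] accelerated the matrix-vector product by related expansions. This bounds the cost of one iteration, but not the number of iterations. Low-rank factorizations perform well in experiments with variable orders [2, 20]. However, the rank estimates of Bebendorf and Hackbusch [4] for divergence-form operators, and of Karkulik and Melenk [12] for the constant-order fractional Laplacian, rest on energy inequalities. So do the rough-coefficient methods of [15, 16]. No such inequality is available when the order changes arbitrarily from row to row, and the order cannot be frozen locally either.

General diagonally dominant systems can be solved by a randomized algorithm in time nearly linear in the number of nonzero entries [8], and there is a deterministic almost-linear algorithm for directed Laplacians [13]. Here the number of nonzero entries is $N^2$, so these methods would first require a sparse reformulation. To our knowledge, no nearly linear bound for the complete solution of the multidimensional variable-order problem has been published.

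We prove such a bound for the scheme of [9], with Fickian and reaction terms included. We assume only that $0<\alpha\le2$ and that the coefficients are nonnegative with positive sum. With $L=\ln(N/\varepsilon)$, the results are as follows.

- A deterministic algorithm computes, in $O(NL^{3d+2})$ operations, a factored matrix $\mathbf Z$ with $\|\mathbf I-\mathbf Z\mathbf A\|_\infty\le\varepsilon$, where $\mathbf A$ is the stiffness matrix. Storing or applying $\mathbf Z$ costs $O(NL^{3d/2+1})$ (Theorem 5).
- Well-separated blocks of $\mathbf A^{-1}$ are within $\varepsilon\|\mathbf A^{-1}\|_\infty$ of matrices of rank $O(L^{d+1}+L^{3d/2})$ (Theorem 6).

The constants depend on the dimension alone. They are independent of the regularity and range of the order, the contrast of the coefficients and the shape of the domain.

The method connects a diagonal matrix to $\mathbf A$ through a family of *screened* matrices. In each of them the jumps longer than a given scale are removed and a weak local averaging term is added. The main step, Theorem 2, shows that their inverses decay exponentially at that scale. Its proof uses the fact that minimizing the heat averages of a supersolution gives a supersolution of the *standard* Laplacian, whatever the order may be.

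Several ingredients come from elsewhere. Carneiro and Svaiter [7] observed that the heat maximal function is subharmonic where it exceeds the original function. Lemma 1 is a growth lemma of Krylov–Safonov type, related to Veech's work on mean values with one radius per point [18]. We use the exponential sums of [6], Gaussian splitting and plane waves as in [11], and an averaging term that resembles the feedback term of [3]. Inverses in product form and continuation in a shift appear in [17, 1].

Our results concern the discrete system on a uniform grid in exact arithmetic. We have not optimized the logarithmic exponents and report no experiments. Multidimensional models built from fractional derivatives along the coordinate axes are not covered.

Section 2 describes the model and the scheme, and Section 3 approximates the stiffness matrix. Section 4 analyzes the screened matrices. Section 5 contains the solver and the main theorems. Section 6 treats skewed kernels.

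## 2 A variable-order sFDE and its finite difference scheme

### 2.1 Model problem

For a bounded open set $\Omega\subset\mathbb R^d$ we consider

$$
-\kappa(x)\Delta u+b(x)(-\Delta)^{\alpha(x)/2}u+c(x)u=f\ \text{ in }\Omega,\qquad u=0\ \text{ outside }\Omega. \tag{1}
$$

The fractional term at $x$ is $(-\Delta)^{a/2}u(x)$ evaluated at $a=\alpha(x)$. Our only assumptions are that, at each grid point,

$$
0<\alpha\le2,\qquad \kappa,b,c\ge0,\qquad \kappa+b+c>0. \tag{2}
$$

A backward Euler step for the time-dependent equation has the same form.

### 2.2 A finite difference scheme

Let $\Omega_h=\{x\in\mathbb Z^d:hx\in\Omega\}$ have $N\ge2$ points. Any finite subset of $\mathbb Z^d$ can arise in this way. From now on $\Delta$ is the $(2d+1)$-point Laplacian on $\mathbb Z^d$. The symbol of $-\Delta$ is $\lambda(\xi)=\sum_i4\sin^2(\xi_i/2)\in[0,4d]$. The fractional centered difference scheme [9] is $\mathbf A\mathbf u=\mathbf f$, where

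$$
A_{x,y}=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\phi_x(\lambda(\xi))\,e^{\mathrm i\xi\cdot(x-y)}\,d\xi,\qquad x,y\in\Omega_h, \tag{3}
$$

and $\phi_x(\lambda)=\kappa h^{-2}\lambda+bh^{-\alpha}\lambda^{\alpha/2}+c$, with all coefficients taken at $hx$.

Scaling the rows of $\mathbf A$, and inversely the columns of $\mathbf Z$, leaves $\mathbf Z\mathbf A$ unchanged. We therefore divide row $x$ by $\phi_x(1)$. After merging a term of order 2 with the Fickian term, we may assume

$$
\phi_x(\lambda)=\kappa_x\lambda+b_x\lambda^{s_x}+c_x,\qquad \kappa_x+b_x+c_x=1,\qquad 0<s_x<1. \tag{4}
$$

### 2.3 Notation and the lattice heat kernel

We write $|z|$ for the maximum norm and measure distances in it. Vectors on $\Omega_h$ are extended by zero. The letters $Q$ and $q$ denote positive constants that depend only on $d$, unless stated otherwise. Arithmetic operations, comparisons, integer parts and evaluations of elementary functions and of $\Gamma$ are exact and have unit cost. We use the submultiplicative matrix norms

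$$
\|\mathbf M\|=\max_x\sum_y|M_{x,y}|,\qquad \|\mathbf M\|_\rho=\max_x\sum_y|M_{x,y}|\,e^{|x-y|/\rho}.
$$

Let $P_t=e^{t\Delta}$ act on $\mathbb Z^d$. It is convolution with an even probability distribution $p_t$. Put $\mathbf P_t=(p_t(x-y))_{x,y\in\Omega_h}$ and $r(t)=\max\{1,\sqrt t\}$. We need four standard estimates:

$$
\sum_zp_t(z)e^{\zeta|z|}\le2d\,e^{2t\zeta^2}\qquad(0\le \zeta\le2), \tag{5}
$$

$$
\sum_z|p_t(z)-p_0(z)|\,e^{|z|}\le Qt\qquad(t\le2), \tag{6}
$$

$$
p_t(0)\ge e^{-2dt},\qquad p_t(z)\le Q\,r(t)^{-d}, \tag{7}
$$

$$
p_t(z)\ge q_K\,r(t)^{-d}\qquad\big(t\ge\tfrac1{20d},\ |z|\le Kr(t)\big). \tag{8}
$$

Here $q_K>0$ depends on $d$ and $K$. Estimate (5) follows from $\sum_zp_t(z)e^{\zeta z_i}=e^{2t(\cosh \zeta-1)}$. Estimates (6) and (7) follow from the exponential series and the Fourier integral for $p_t$. For bounded $t$, (8) follows from positivity and continuity. For large $t$ it follows from the local central limit theorem [14, Ch. 2], which states that $t^{d/2}p_t(z)-(4\pi)^{-d/2}e^{-|z|_2^2/4t}\to0$ uniformly in $z$.

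## 3 An approximated scheme with nonnegative weights

Following the strategy of [10], we replace $\mathbf A$ by a sum of products of diagonal and convolution matrices. We need the diagonal factors to be nonnegative.

For an integer $m\ge1$ put $M=2m^2$, and for $k\in\mathbb Z$ put

$$
t_k=e^{k/m},\qquad \nu_k(x)=\frac{s_x\,t_k^{-s_x}}{m\,\Gamma(1-s_x)}.
$$

Define $w_k(x)=b_x\nu_k(x)$ for $|k|<M$, and

$$
w_{-M}(x)=\frac1{t_{-M}}\Big(\kappa_x+b_x\sum_{k\le-M}\nu_k(x)t_k\Big),\qquad w_M(x)=c_x+b_x\sum_{k\ge M}\nu_k(x).
$$

Both series are geometric, so all weights are obtained in $O(Nm^2)$ operations. With $\mathbf W_k=\operatorname{diag}(w_k)$, set

$$
\tilde{\mathbf A}=\sum_{|k|\le M}\mathbf W_k(\mathbf I-\mathbf P_{t_k}).
$$

**Theorem 1.** *For $m\ge m_0(d)$, every entry of $\mathbf A-\tilde{\mathbf A}$ has modulus at most $Qe^{-m}$, and*

$$
\tfrac12\le\sum_kw_k(x)\min\{1,t_k\}\le4. \tag{9}
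$$

*Proof.* Fix $x$ and $\lambda>0$, and write $s=s_x$. The Schwartz function $y\mapsto(1-e^{-\lambda e^y})e^{-sy}$ has Fourier transform $\lambda^{s+\mathrm i\zeta}\,\Gamma(1-s-\mathrm i\zeta)/(s+\mathrm i\zeta)$. By Stirling's formula its modulus is at most $Q\lambda^se^{-|\zeta|}$ for $|\zeta|\ge1$, uniformly in $s$. Since $s/\Gamma(1-s)\le1$, Poisson summation gives

$$
\sum_{k\in\mathbb Z}\nu_k(1-e^{-t_k\lambda})=\lambda^s\big(1+O(e^{-m})\big). \tag{10}
$$

Row $x$ of $\tilde{\mathbf A}$ is given by (3) with $\tilde\phi_x(\lambda)=\sum_kw_k(1-e^{-t_k\lambda})$ in place of $\phi_x$. To obtain $\tilde\phi_x$, we substitute the series (10) for $\lambda^s$ in (4) and make two replacements.

First, $\lambda$ and the quotients $(1-e^{-t_k\lambda})/t_k$ with $k<-M$ are replaced by $(1-e^{-t_{-M}\lambda})/t_{-M}$. For $\lambda\le4d$ this changes these nonnegative terms by a relative amount $O(t_{-M})$.

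Second, the constant 1 and the terms $1-e^{-t_k\lambda}$ with $k>M$ are replaced by $1-e^{-t_M\lambda}$. Each changes by at most $e^{-t_M\lambda}$. Their total weight is bounded, by (10) with $\lambda=1$.

It follows that $|\phi_x-\tilde\phi_x|\le Qe^{-m}+Qe^{-t_M\lambda}$ on $[0,4d]$. Inserting this in (3) and using $p_{t_M}(0)\le Qe^{-m}$ proves the first claim. Taking $\lambda=1$ and using $(1-e^{-1})\min\{1,t\}\le1-e^{-t}\le\min\{1,t\}$ proves (9). ∎

## 4 Screened stiffness matrices

From now on $m\ge m_0$. Let $\chi(s)=\min\{1,\max\{0,2-s\}\}$. For $T>0$ define

$$
\sigma_T(x)=\sum_kw_k(x)\min\{1,t_k/T\},\qquad \boldsymbol\Sigma_T=\operatorname{diag}(\sigma_T),
$$

$$
\mathbf B(T)=\sum_k\mathbf W_k\big(\mathbf I-\chi(t_k/T)\mathbf P_{t_k}\big)+\theta\,\boldsymbol\Sigma_T\mathbf P_T, \tag{11}
$$

where $\theta>0$ will be fixed below.

The cutoff turns jumps much longer than $\sqrt T$ into absorption. This has little effect in rows where the Fickian term dominates or the order is close to 2, and the last term of (11) is needed for those rows. A diagonal shift would also produce decay, but it could not be compressed later. The cost of using $\mathbf P_T$ is that $\mathbf B(T)$ need not be an M-matrix.

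### 4.1 A growth lemma

We use weights $\omega(x)=e^{\zeta x_i}$, where $1\le i\le d$ and $|\zeta|\le1/r(T)$. They satisfy $\Delta\omega=\mu\omega$ and $P_t\omega=e^{t\mu}\omega$, with $0\le\mu=2(\cosh\zeta-1)\le2\zeta^2$.

**Lemma 1.** *There is $\delta=\delta(d)\in(0,1/10]$ with the following property. Let $T>0$, let $\omega$ be a weight as above with $T\mu\le\delta$, and let $0\le v\le2\omega$ on $\mathbb Z^d$ with $v(0)=0$. Suppose that for every $x$ with $v(x)\le\omega(x)/2$ there is $t=t(x)\in(0,2T]$ such that*

$$
P_tv(x)\le v(x)+\delta\,\frac tT\,\omega(x). \tag{12}
$$

*Then $P_Tv(0)\le1/2$.*

*Proof.* If $T\le1/(20d)$, then (7) gives

$$
P_Tv(0)\le2\big(e^{T\mu}-p_T(0)\big)\le2(e^{0.1}-e^{-0.1})<\tfrac12.
$$

Assume now that $T>1/(20d)$, and write $r=r(T)$.

*Step 1: a supersolution of the Laplacian.* Define

$$
V_s=P_sv+\delta(2-s/T)\,\omega,\qquad g=\min\Big\{\frac\omega2,\ \min_{0\le s\le2T}V_s\Big\}.
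$$

Then $g\ge0$ and $g(0)\le2\delta$. We claim that

$$
T\Delta g\le2\delta\omega\quad\text{on }\mathbb Z^d. \tag{13}
$$

Note that $\Delta g(x)\le\Delta F(x)$ whenever $g\le F$ with equality at $x$. If $g(x)=\omega(x)/2$, this gives $T\Delta g(x)\le T\mu\,\omega(x)/2$, as required.

Otherwise $g(x)=V_s(x)<\omega(x)/2$ for a minimizing $s$. We may take $s>0$. Indeed, if $s=0$ is minimizing, then $v(x)<\omega(x)/2$, and (12) gives $V_t(x)\le V_0(x)$ for some $t\in(0,2T]$. At a minimizer $s>0$ we have $\partial_sV_s(x)\le0$, which means $T\Delta P_sv(x)\le\delta\omega(x)$. Hence

$$
T\Delta g(x)\le T\Delta V_s(x)\le(\delta+2\delta T\mu)\,\omega(x)\le2\delta\omega(x).
$$

This proves (13). All functions involved grow at most exponentially, so

$$
P_Tg(0)=g(0)+\int_0^TP_s\Delta g(0)\,ds\le2\delta+2\delta e^{T\mu}\le6\delta. \tag{14}
$$

*Step 2: from $g$ back to $v$.* Since $v(z)\le2e^{|z|/r}$, estimate (5) with $\zeta=2/r$ provides $K=K(d)$ such that

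$$
\sum_{|z|>Kr}p_T(z)v(z)\le\tfrac14.
$$

Consider the dyadic lattice cubes whose side is the largest power of 2 not exceeding $r$. Let $S$ be the union of those that meet $\{|z|\le Kr\}$. Then $|S|\le Qr^d$. On $S$ we have $e^{-K-1}\le\omega\le e^{K+1}$ and, by (7) and (8), $qr^{-d}\le p_T\le Qr^{-d}$. We require $\sqrt\delta<e^{-K-1}/2$.

By (14), at most $Q\sqrt\delta\,r^d$ points of $S$ satisfy $g>\sqrt\delta$. The sum of $v$ over these points is therefore at most $Q\sqrt\delta\,r^d$.

At any other point $x\in S$ we have $g(x)<\omega(x)/2$, so $P_sv(x)\le\sqrt\delta$ for some $s\le2T$. Let $C_x$ be the dyadic cube containing $x$ whose side is the largest power of 2 not exceeding $r(s/2)$. Then $C_x\subset S$. Moreover $p_s(x-y)\ge q/|C_x|$ for $y\in C_x$. For $s<8$ the cube is a single point and this follows from (7); for $s\ge8$ it follows from (8). Thus the mean of $v$ over $C_x$ is at most $Q\sqrt\delta$.

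The maximal cubes among the $C_x$ are disjoint and cover all these points. The sum of $v$ over them is at most $Q\sqrt\delta\,|S|$. Altogether $P_Tv(0)\le\frac14+Q\sqrt\delta$, and it remains to choose $\delta$ small. ∎

### 4.2 Exponential decay of the inverse

We fix $\theta=\delta/4$, $\eta=\theta/12$ and $\gamma=\sqrt{\eta/2}$. These numbers depend only on $d$.

**Theorem 2.** *For every $T>0$ the matrix $\mathbf B(T)$ is invertible, and*

$$
\big\|\mathbf B(T)^{-1}\boldsymbol\Sigma_T\big\|_{r(T)/\gamma}\le2d/\eta. \tag{15}
$$

*Proof.* Let $\omega(x)=e^{\pm\gamma x_i/r(T)}$, so that $T\mu\le\eta$. For a real vector $u$ on $\Omega_h$ put $f=\boldsymbol\Sigma_T^{-1}\mathbf B(T)u$. We shall prove

$$
\max_{\Omega_h}|u|/\omega\le\eta^{-1}\max_{\Omega_h}|f|/\omega. \tag{16}
$$

This gives invertibility. Choosing $f(y)=\pm\omega(y)$ with suitable signs then gives $\sum_y|(\mathbf B(T)^{-1}\boldsymbol\Sigma_T)_{x,y}|\,\omega(y-x)\le1/\eta$. Summing over the $2d$ weights yields (15).

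Write $\chi_k=\chi(t_k/T)$ and

$$
a_k=\frac{w_k\chi_kt_k}{T\sigma_T},\qquad a=\sum_ka_k,\qquad \beta=\frac1{\sigma_T}\sum_kw_k(1-\chi_k),\qquad \mathcal Lu=\sum_ka_k\frac T{t_k}(u-P_{t_k}u).
$$

Then $f=\mathcal Lu+\beta u+\theta P_Tu$ on $\Omega_h$, and $a_k=0$ unless $t_k<2T$. The inequalities $s\chi(s)\le\min\{1,s\}\le s\chi(s)+1-\chi(s)$ give

$$
a\le1\le a+\beta.
$$

Since $e^{t\mu}-1\le2t\mu$ for $t\le2T$, we also have $\mathcal L\omega\ge-2\eta\omega$.

Suppose that (16) fails. After a translation and multiplication of $u$ by a real number, we have $0\in\Omega_h$, $u(0)=1$, $|u|\le\omega$ and $|f|\le\eta\omega$. The function $v=\omega-u$ satisfies $0\le v\le2\omega$ and $v(0)=0$. It also satisfies

$$
\mathcal Lv\ge\beta u+\theta P_Tu-3\eta\omega\quad\text{on }\Omega_h. \tag{17}
$$

At the origin $\mathcal Lv\le0$. Hence $P_Tu(0)\le3\eta/\theta=1/4$, and so

$$
P_Tv(0)\ge\tfrac34. \tag{18}
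$$

Now let $v(x)\le\omega(x)/2$. Then $u(x)\ge\omega(x)/2$, so $x\in\Omega_h$. Using $|P_Tu|\le2\omega$ in (17), we obtain $\mathcal Lv(x)\ge(\beta/2-3\theta)\omega(x)$. If (12) failed for every $t_k$ with $a_k(x)>0$, we would have $\mathcal Lv(x)\le-a\delta\omega(x)$. This would give

$$
3\theta\ge\beta/2+a\delta\ge\delta(a+\beta)\ge4\theta,
$$

which is impossible. Thus Lemma 1 applies to $v$, and its conclusion contradicts (18). ∎

### 4.3 A multiscale factorization

We isolate the properties that the solver needs. Let $\mathbf B_0,\dots,\mathbf B_J$, $J\ge1$, be invertible matrices on $\Omega_h$, and put $\mathbf D_j=\mathbf B_j-\mathbf B_{j+1}$. We call them an *admissible chain of precision $m$ with constant $Q_0$* if there are lengths $\rho_j\ge1$ and integers $1\le R_j\le Q_0m\rho_j$ for which the following hold for $0\le j<J$.

**(A)** The matrix $\mathbf B_0$ is diagonal, and $\|\mathbf B_0\|,\|\mathbf B_0^{-1}\|\le Q_0$. Moreover $\rho_0+\dots+\rho_j\le Q_0\rho_j$ and $\|\mathbf B_j^{-1}\mathbf D_j\|_{\rho_j}\le1/2$.

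**(B)** There are matrices $\mathbf U_j,\mathbf V_j$ such that the entries of $\mathbf D_j-\mathbf U_j\mathbf V_j$ have modulus at most $Q_0e^{-m}$. The lattice is tiled by cubes of side $R_j$, called cubes of level $j$. Each inner index of the product $\mathbf U_j\mathbf V_j$ is attached to one cube, with at most $Q_0m^d$ indices per cube. A row of $\mathbf V_j$ is supported in its cube, and a column of $\mathbf U_j$ is supported within distance $Q_0R_j$ of its cube.

For such a chain put $\mathbf G_j=\mathbf B_j^{-1}$, $\mathbf K_j=\mathbf G_j\mathbf D_j$ and $\mathbf H_j=\sum_{i\ge1}\mathbf K_j^i$. Since $\mathbf B_{j+1}=\mathbf B_j(\mathbf I-\mathbf K_j)$, we have the exact factorization

$$
\mathbf G_j=(\mathbf I+\mathbf H_{j-1})\cdots(\mathbf I+\mathbf H_0)\,\mathbf B_0^{-1},\qquad \|\mathbf H_i\|_{\rho_i}\le1. \tag{19}
$$

Given $T_1,\tau\in(0,1]$, we set $T_j=(1+\tau)^{j-1}T_1$ and $\mathbf B_j=\mathbf B(T_j)$ for $j\ge1$. We also set $T_0=T_1$ and

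$$
\mathbf B_0=\sum_k\big(1-\chi(t_k/T_1)\big)\mathbf W_k+\theta\boldsymbol\Sigma_{T_1}.
$$

**Theorem 3.** *There are $T_1$, $\tau$ and $Q_0$, depending only on $d$, such that for every $J$ these matrices form an admissible chain of precision $m$ with constant $Q_0$, where*

$$
\rho_j=r(T_j)/\gamma,\qquad R_j=\big\lceil9\max\{m,\sqrt{mT_j}\}\big\rceil\ge\gamma\sqrt m\,\rho_j.
$$

*The entries of each pair $\mathbf U_j,\mathbf V_j$ can be computed in $O(Nm^{d+2})$ operations.*

*Proof.* By (9), $\sigma_{T_1}\ge1/2$ and $\sigma_{T_j}\le4/T_1$ for all $j$. The diagonal entries of $\mathbf B_0$ lie between $\theta\sigma_{T_1}$ and $2\sigma_{T_1}$. The $\rho_j$ grow geometrically after a bounded number of steps, and $R_j\le10m\rho_j$. It remains to bound $\mathbf B_j^{-1}\mathbf D_j$ and to prove (B).

*The first step.* We have

$$
\mathbf D_0=\theta\boldsymbol\Sigma_{T_1}(\mathbf I-\mathbf P_{T_1})-\sum_k\chi(t_k/T_1)\mathbf W_k(\mathbf I-\mathbf P_{t_k}),
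$$

and $\sum_k\chi(t_k/T_1)w_kt_k\le T_1\sigma_{T_1}$. By (6), $\|\mathbf B_0^{-1}\mathbf D_0\|_{\rho_0}\le QT_1/\theta$. We choose $T_1$ so that this is at most $1/2$.

*The later steps.* Let $j\ge1$, $T=T_j$ and $T'=T_{j+1}$. Then

$$
\mathbf D_j=\sum_k\big(\chi(t_k/T')-\chi(t_k/T)\big)\mathbf W_k\mathbf P_{t_k}+\theta(\boldsymbol\Sigma_T-\boldsymbol\Sigma_{T'})\mathbf P_{T'}+\theta\boldsymbol\Sigma_T(\mathbf P_T-\mathbf P_{T'}). \tag{20}
$$

Only nodes with $T<t_k<2T'\le4T$ occur in the sum. For these the difference of the cutoffs is at most $2\tau$, and their weights add up to at most $\sigma_T$. Also $0\le\sigma_T-\sigma_{T'}\le\tau\sigma_T$. By (5), the first two terms contribute at most $Q\tau$ to $\|\boldsymbol\Sigma_T^{-1}\mathbf D_j\|_{\rho_j}$.

For the last term, the inequality $e^{-T\lambda}-e^{-T'\lambda}\le\tau e^{-T\lambda/2}$ and (7) give $|p_T-p_{T'}|\le Q\tau\,r(T)^{-d}$. We use this for $|z|\le Kr(T)$, and (5) for the remaining $z$. For every $K\ge1$ this yields

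$$
\|\mathbf P_T-\mathbf P_{T'}\|_{\rho_j}\le QK^de^K\tau+Qe^{-K}.
$$

Take $K$ large and then $\tau$ small. Theorem 2 then gives $\|\mathbf B_j^{-1}\mathbf D_j\|_{\rho_j}\le1/2$.

*Compression.* Fix $j\ge0$ and write $T=T_j$, $R=R_j$. Row $x$ of $\mathbf D_j$ is the restriction of a convolution kernel $e_x(x-y)$ with an explicit symbol $\psi_x(\lambda(\xi))$. We claim that

$$
\sum_{|z|>R}|e_x(z)|\le Qe^{-m},\qquad |\psi_x(\lambda)|\le Qe^{-T\lambda}\quad(0\le\lambda\le4d). \tag{21}
$$

For $j\ge1$, (20) is a combination of heat kernels with $T\le t\le4T$ and bounded total weight. This gives the second bound. The first follows from (5) with $\zeta=\min\{1,\sqrt{m/T}\}$, since $2t\zeta^2\le8m$ and $\zeta R\ge9m$. For $j=0$, (6) gives $\sum_z|e_x(z)|e^{|z|}\le Q$, which implies both bounds.

Let $\Xi_0=\frac{2\pi}{3R}\mathbb Z^d\cap(-\pi,\pi]^d$. Discrete Fourier inversion gives

$$
(3R)^{-d}\sum_{\xi\in\Xi_0}\psi_x(\lambda(\xi))e^{\mathrm i\xi\cdot z}=\sum_{l\in\mathbb Z^d}e_x(z+3Rl).
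$$

For $|z|<2R$ the right-hand side is $e_x(z)+O(e^{-m})$, by (21). Since $\lambda(\xi)\ge4|\xi|^2/\pi^2$, restricting the left-hand side to

$$
\Xi=\{\xi\in\Xi_0:|\xi|\le2\sqrt{m/T}\}
$$

changes it by $O(e^{-m})$. We have $|\Xi|\le Qm^d$, because $3R=27m$ if $T\le m$, and $R\sqrt{m/T}\le10m$ otherwise.

The inner indices are the pairs $(C,\xi)$, where $C$ is a cube of level $j$ meeting $\Omega_h$ and $\xi\in\Xi$. Define

$$
(\mathbf V_j)_{(C,\xi),y}=e^{-\mathrm i\xi\cdot y}\quad\text{for }y\in C,
$$

and

$$
(\mathbf U_j)_{x,(C,\xi)}=(3R)^{-d}\psi_x(\lambda(\xi))e^{\mathrm i\xi\cdot x}
$$

when $C$ is one of the $3^d$ cubes equal or adjacent to the cube of $x$. All other entries are zero. Points in equal or adjacent cubes satisfy $|x-y|<2R$, and all other pairs satisfy $|x-y|>R$. This proves (B). Each value of $\psi_x$ costs $O(m^2)$ operations. ∎

## 5 A fast direct solver

We compute the factors in (19) from fine to coarse scales. Let $\mathcal T_j$ set to zero each entry $(x,y)$ of a matrix for which the level-$j$ cube containing $y$ is at distance greater than $m\rho_j$ from $x$. Then

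$$
\|\mathcal T_j\mathbf M\|\le\|\mathbf M\|,\qquad \|\mathbf M-\mathcal T_j\mathbf M\|\le e^{-m}\|\mathbf M\|_{\rho_j}. \tag{22}
$$

On a product $\mathbf X\mathbf V_j$ this operation simply deletes entries of $\mathbf X$. Put $\tilde{\mathbf B}_j=\mathbf B_0-\sum_{i<j}\mathbf U_i\mathbf V_i$.

**Algorithm 1.** Set $\mathbf Z_0=\mathbf B_0^{-1}$. For $j=0,\dots,J-1$:

1. Evaluate $\mathbf F_j=2\mathbf Z_j\mathbf U_j-\mathbf Z_j\tilde{\mathbf B}_j\mathbf Z_j\mathbf U_j$ from right to left, and set $\tilde{\mathbf K}_j=\mathcal T_j(\mathbf F_j\mathbf V_j)$.
2. Starting from $\mathbf Y_0=0$, compute $\mathbf Y_{l+1}=\mathcal T_j(\tilde{\mathbf K}_j+\tilde{\mathbf K}_j\mathbf Y_l)$ for $0\le l<2m$. Set $\tilde{\mathbf H}_j=\mathbf Y_{2m}$.
3. Set $\mathbf Z_{j+1}=(\mathbf I+\tilde{\mathbf H}_j)\mathbf Z_j$.

The matrices $\tilde{\mathbf K}_j$, $\mathbf Y_l$ and $\tilde{\mathbf H}_j$ are kept in the form $\mathbf X\mathbf V_j$. The matrix $\mathbf Z_j$ is kept as a product and $\tilde{\mathbf B}_j$ as a sum. Step 1 contains one Newton–Schulz correction, which prevents errors from compounding across levels.

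**Theorem 4.** *Consider an admissible chain of precision $m$, and put $n=m^d\max_j(1+m\rho_j/R_j)^d$. There is $Q_1\ge1$ such that, if $m\ge Q_1(J+\ln N)$, then*

$$
\|\mathbf Z_j-\mathbf B_j^{-1}\|\le e^{-m/2},\qquad 0\le j\le J.
$$

*In that case Algorithm 1 takes $O(Nn^2m^2)$ operations, and $\mathbf Z_J$ is stored and applied at cost $O(Nnm)$. All constants depend only on $d$ and $Q_0$.*

*Proof.* *Accuracy.* Put $\Lambda=2^JN$. By (A), (B) and (19),

$$
\|\mathbf B_j\|,\ \|\mathbf G_j\|,\ \|\mathbf D_j\|\le\Lambda^Q,\qquad \|\tilde{\mathbf B}_j-\mathbf B_j\|,\ \|\mathbf U_j\mathbf V_j-\mathbf D_j\|\le\Lambda^Qe^{-m}.
$$

We prove by induction that

$$
\|\tilde{\mathbf H}_j-\mathbf H_j\|\le e^{-2m/3}. \tag{23}
$$

Assume this for all indices below $j$. The exact and the computed factors in (19) then have norm at most 3. Telescoping the products shows that $\mathbf E=\mathbf Z_j-\mathbf G_j$ satisfies

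$$
\|\mathbf E\|\le Q_0\,j\,3^je^{-2m/3}\le\Lambda^Qe^{-2m/3}. \tag{24}
$$

The identity

$$
2\mathbf Z_j-\mathbf Z_j\tilde{\mathbf B}_j\mathbf Z_j-\mathbf G_j=-\mathbf E\mathbf B_j\mathbf E-\mathbf Z_j(\tilde{\mathbf B}_j-\mathbf B_j)\mathbf Z_j
$$

shows that its left-hand side has norm at most $\Lambda^Qe^{-m}$. Together with (22) this gives $\|\tilde{\mathbf K}_j-\mathbf K_j\|\le\Lambda^Qe^{-m}$. In particular $\|\tilde{\mathbf K}_j\|\le0.6$ if $Q_1$ is large.

Since $\mathbf H_j=\mathbf K_j+\mathbf K_j\mathbf H_j$ and $\|\mathbf H_j\|_{\rho_j}\le1$, another use of (22) gives

$$
\|\mathbf Y_{l+1}-\mathbf H_j\|\le0.6\,\|\mathbf Y_l-\mathbf H_j\|+2\|\tilde{\mathbf K}_j-\mathbf K_j\|+e^{-m}.
$$

As $0.6^{2m}\le e^{-m}$, we obtain $\|\tilde{\mathbf H}_j-\mathbf H_j\|\le\Lambda^Qe^{-m}$. The exponent $Q$ does not depend on $j$, because the induction hypothesis (23) is the same at every level. For large $Q_1$ this proves (23), and (24) gives the asserted accuracy.

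*Cost.* Consider a matrix $\mathbf F$ whose rows are indexed by $\Omega_h$ and whose columns are indexed by the inner indices of level $j$. We say that it has *reach* $\ell$ if row $x$ involves only cubes within distance $\ell$ of $x$. If $\ell=O(m\rho_j)$, each row has $O(n)$ nonzero entries. We store the row as an array indexed by the relative position of the cubes. The occupied cubes, and the lists of those near each point, are found by sorting in $O(Nn\ln N)$ operations per level.

Apart from diagonal scalings, every multiplication at level $j$ has the form $\mathbf F\mapsto\mathbf X(\mathbf V_i\mathbf F)$, where $i\le j$ and $\mathbf X$ has reach $O(m\rho_i)$. It increases the reach of $\mathbf F$ by $O(m\rho_i)$. Step 1 uses each level $i<j$ three times, and $\sum_{i\le j}\rho_i\le Q_0\rho_j$. Step 2 truncates after each multiplication. Hence all intermediate matrices have reach $O(m\rho_j)$.

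To form $\mathbf V_i\mathbf F$, we add a multiple of each row of $\mathbf F$ to $O(m^d)$ rows. Each resulting row combines points of one cube of side $R_i$, so it has $O(n)$ nonzero entries. Each row of $\mathbf X(\mathbf V_i\mathbf F)$ combines $O(n)$ of these rows. One multiplication therefore costs $O(Nn^2)$. There are at most $3j+2m$ multiplications at level $j$, and $J\le m$, so the total is $O(Nn^2m^2)$.

Finally, each of the $J$ factors of $\mathbf Z_J$ is described by $O(Nn)$ numbers and applied in as many operations. ∎

We can now prove the main result.

**Theorem 5.** *Let $\Omega_h$ be any set of $N\ge2$ points of $\mathbb Z^d$, and let $\mathbf A$ be the matrix (3) with data satisfying (2). Let $0<\varepsilon\le1/2$ and $L=\ln(N/\varepsilon)$. A deterministic algorithm computes, in $O(NL^{3d+2})$ operations, a factored matrix $\mathbf Z$ such that*

$$
\|\mathbf I-\mathbf Z\mathbf A\|\le\varepsilon.
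$$

*Storing $\mathbf Z$ and applying it to a vector cost $O(NL^{3d/2+1})$. In particular, $\mathbf A$ is invertible and the solution of $\mathbf A\mathbf u=\mathbf f$ satisfies $\|\mathbf Z\mathbf f-\mathbf u\|_\infty\le\varepsilon\|\mathbf u\|_\infty$ for every $\mathbf f$. The constants depend only on $d$.*

*Proof.* We normalize as in (4) and use the chain of Theorem 3. By (11),

$$
\mathbf B(T)-\tilde{\mathbf A}=\sum_k\big(1-\chi(t_k/T)\big)\mathbf W_k\mathbf P_{t_k}+\theta\boldsymbol\Sigma_T\mathbf P_T.
$$

Only nodes $t_k>T$ occur. By (7), the entries in row $x$ are at most $Q\sigma_T(x)T^{-1/2}$ for $T\ge1$. If $T_J\ge1$, Theorem 2 therefore gives

$$
\|\mathbf I-\mathbf G_J\tilde{\mathbf A}\|\le QNT_J^{-1/2},
$$

with $Q$ independent of $m$. Choose $J=O(L)$ so that this is at most $\varepsilon/2$.

Let $\mathbf Z=\mathbf Z_J$. We have $\|\mathbf A\|\le QN$ by (3) and (4), and $\|\mathbf G_J\|\le Q2^J$ by (19). Theorems 1 and 4 give

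$$
\|\mathbf I-\mathbf Z\mathbf A\|\le\frac\varepsilon2+\|\mathbf G_J\|\,\|\tilde{\mathbf A}-\mathbf A\|+\|\mathbf G_J-\mathbf Z\|\,\|\mathbf A\|\le\frac\varepsilon2+Q2^JNe^{-m/2}. \tag{25}
$$

We can choose $m=O(L)$ so that both theorems apply and the last term is at most $\varepsilon/2$.

Since $R_j\ge\gamma\sqrt m\rho_j$, we have $n=O(m^{3d/2})$. Theorem 4 gives the stated costs. Forming the weights and all the $\mathbf U_j,\mathbf V_j$ takes a further $O(Nm^{d+3})$ operations, which is within the same bound. ∎

The same construction shows that the inverse has hierarchical low-rank structure.

**Theorem 6.** *Under the assumptions of Theorem 5, let $X,Y\subset\Omega_h$ be disjoint, with $\operatorname{dist}(X,Y)\ge\operatorname{diam}X$. There is a matrix $\mathbf M$ of rank at most $Q(L^{d+1}+L^{3d/2})$ such that*

$$
\big\|\mathbf A^{-1}|_{X\times Y}-\mathbf M\big\|\le\varepsilon\|\mathbf A^{-1}\|.
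$$

*Proof.* The entry $(x,y)$ of $\mathbf Z_j$ vanishes for $|x-y|>\ell_j$, where $\ell_0=0$ and $\ell_j=Qm\rho_{j-1}$ for $j\ge1$. Let $i\le J$ be the largest index with $\ell_i<\operatorname{dist}(X,Y)$, and put

$$
\mathbf Z'=\mathbf Z_i+\mathbf Z_i\sum_{j=i}^{J-1}\mathbf U_j\mathbf V_j\mathbf G_J.
$$

Comparing this with $\mathbf G_J=\mathbf G_i+\mathbf G_i(\mathbf B_i-\mathbf B_J)\mathbf G_J$ gives $\|\mathbf Z'-\mathbf G_J\|\le\Lambda^Qe^{-m/2}$. Arguing as in (25), with a larger constant in $m=O(L)$, we obtain $\|\mathbf I-\mathbf Z'\mathbf A\|\le\varepsilon$. Undoing the normalization (4) preserves this inequality and the ranks of all blocks of $\mathbf Z'$. Hence $\|\mathbf A^{-1}-\mathbf Z'\|\le\varepsilon\|\mathbf A^{-1}\|$, and we take $\mathbf M=\mathbf Z'|_{X\times Y}$.

The block $\mathbf Z_i|_{X\times Y}$ is zero, so $\mathbf M=0$ if $i=J$. Otherwise $\operatorname{dist}(X,Y)\le\ell_{i+1}$. The rows of $\mathbf Z_i$ indexed by $X$ are then supported in a set of diameter at most $Qm\rho_i$. By (B), at most $Qm^d(1+m\rho_i/R_j)^d$ columns of $\mathbf U_j$ are nonzero on this set. Since the $\rho_j$ grow geometrically after a bounded number of steps,

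$$
\operatorname{rank}\mathbf M\le Qm^d\sum_{j=i}^{J-1}\Big(1+\big(\sqrt m\,\rho_i/\rho_j\big)^d\Big)\le Q\big(m^{d+1}+m^{3d/2}\big).\qquad ∎
$$

**Remark 1.** The factors are complex. For real data one may take real parts, which does not increase the errors and at most doubles the ranks. Transposition gives $\|\mathbf I-\mathbf A^{T}\mathbf Z^{T}\|_1\le\varepsilon$. Thus the same factors solve the adjoint (Fokker–Planck) system with relative $\ell^1$ residual at most $\varepsilon$.

## 6 Skewed and anisotropic kernels

Lemma 1 uses the fact that every row is a function of the same Laplacian. When the order stays away from 2 and no Fickian term dominates, the removed jumps provide enough absorption on their own, and this structure is not needed. Consider

$$
(\mathbf A\mathbf u)_x=c_xu_x+\sum_{z\ne0}k_x(z)(u_x-u_{x+z}),\qquad x\in\Omega_h,
$$

where $c_x\ge0$ and $k_x\ge0$. We assume that the rows are normalized so that $c_x+\sum_zk_x(z)=1$. Put $\bar\sigma_r(x)=c_x+\sum_{|z|\ge r}k_x(z)$. We make two assumptions, with a constant $Q_2$ independent of $x$.

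**(K1)** For all $r>0$,

$$
\frac1r\Big|\sum_{|z|<r}z\,k_x(z)\Big|+\frac1{r^2}\sum_{|z|<r}|z|^2k_x(z)\le Q_2\,\bar\sigma_r(x).
$$

**(K2)** On each lattice cube of side $R$ at distance greater than $R$ from the origin, $k_x$ is the restriction of a holomorphic function. This function is bounded by $Q_2$ in the complex $R/Q_2$-neighborhood of the convex hull of the cube, and it can be evaluated in $O(1)$ operations.

No regularity in $x$ is required.

**Theorem 7.** *Assume (K1) and (K2). Let $0<\varepsilon\le1/2$ and $L=\ln((1+\operatorname{diam}\Omega_h)/\varepsilon)$. A factored matrix $\mathbf Z$ with $\|\mathbf I-\mathbf Z\mathbf A\|\le\varepsilon$ can be computed deterministically in $O(NL^{4d+2})$ operations. It is stored and applied at cost $O(NL^{2d+1})$. The constants depend only on $d$ and $Q_2$.*

*Proof.* Constants in this proof may depend on $Q_2$. Condition (K1) at radius $2r$ gives $\bar\sigma_r\le(1+4Q_2)\bar\sigma_{2r}$. Since $\bar\sigma_1=1$, every $\bar\sigma_r$ is positive.

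Let $\mathbf A_{-1}=\mathbf I$. For $l\ge0$, let $\mathbf A_l$ retain the entries of $\mathbf A$ for which $x$ and $y$ lie in equal or adjacent dyadic cubes of side $2^l$. Then $\mathbf A_l=\mathbf A$ once $2^l\ge\operatorname{diam}\Omega_h$.

Fix $l\ge-1$, put $r=2^l$, and let $\mathbf B$ be a convex combination of $\mathbf A_l$ and $\mathbf A_{l+1}$. In its off-diagonal entries $k_x(z)$ is multiplied by a factor in $[0,1]$. This factor is 1 for $|z|\le r$ and 0 for $|z|\ge4r$.

Let $\omega(x)=e^{\pm\gamma'x_i/r}$ with $0<\gamma'\le1/4$. For the jumps with $|z|<r$ we use (K1) and the inequality $e^y-1\le y+y^2$, valid for $|y|\le1$. For the other retained jumps we use $e^{4\gamma'}-1\le8\gamma'$. Restriction to $\Omega_h$ only removes negative terms. Hence, for small $\gamma'$,

$$
\mathbf B\omega\ge\big(\bar\sigma_{4r}-(Q_2+8)\gamma'\bar\sigma_r\big)\omega\ge q\,\bar\sigma_r\omega\quad\text{on }\Omega_h.
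$$

The off-diagonal entries of $\mathbf B$ are nonpositive, so $\mathbf B$ is a nonsingular M-matrix and $\mathbf B^{-1}\ge0$. Summing over the $2d$ weights gives $\|\mathbf B^{-1}\operatorname{diag}(\bar\sigma_r)\|_{r/\gamma'}\le2d/q$.

The difference $\mathbf A_l-\mathbf A_{l+1}$ contains only jumps with $r<|z|<4r$. Therefore $\|\mathbf B^{-1}(\mathbf A_l-\mathbf A_{l+1})\|_{r/\gamma'}\le Q$. Divide each segment from $\mathbf A_l$ to $\mathbf A_{l+1}$ into a bounded number of equal steps, with $\rho_j=r/\gamma'$. This gives a chain of length $J=O(L)$ that satisfies (A) and ends at $\mathbf A$.

For $l\ge0$, row $x$ of $\mathbf A_l-\mathbf A_{l+1}$ equals $k_x(y-x)$ on at most $6^d$ dyadic cubes of side $r$ and vanishes elsewhere. Each of these cubes is at distance greater than $r$ from $x$. By (K2), tensor Chebyshev interpolation of degree $O(m)$ in $y$ has error at most $e^{-m}$ on each cube. This gives (B) with $R_j=r$. The kernel values at the nodes, multiplied by the step size, form $\mathbf U_j$, and the Lagrange polynomials form $\mathbf V_j$. For $l=-1$ we take $R_j=1$ and $\mathbf V_j=\mathbf I$.

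Thus $n=O(m^{2d})$. Since $\|\mathbf A\|\le2$ and $\ln N=O(L)$, Theorem 4 with $m=O(L)$ completes the proof. ∎

**Remark 2.** In one dimension, the shifted Grünwald scheme for a two-sided sFDE has

$$
k_x(z)\propto\vartheta_xg_{1-z}+(1-\vartheta_x)g_{1+z},\qquad g_j=(-1)^j\binom{\alpha(x)}{j},
$$

with $g_j=0$ for $j<0$. The skewness $\vartheta_x\in[0,1]$ is arbitrary, so one-sided equations are included. Suppose that $1<\alpha_{\min}\le\alpha(x)\le\alpha_{\max}<2$. The kernel has mean zero, and $g_j$ is comparable to $j^{-1-\alpha(x)}$ for $j\ge2$, which gives (K1). The formula $g_j=\Gamma(j-\alpha)/(\Gamma(-\alpha)\Gamma(j+1))$ gives (K2).

In any dimension, both conditions also hold for $k_x(z)\propto a_x(z/|z|_2)\,|z|_2^{-d-\alpha(x)}$, provided that the orders lie in a compact subset of $(0,2)$ and the angular densities $a_x$ are even, uniformly positive, uniformly analytic and computable at unit cost.

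## References

1. Ahmadinejad, A., Jambulapati, A., Saberi, A., Sidford, A.: Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. arXiv:1810.02348 (2018)
2. Alzahrani, H., Turkiyyah, G., Knio, O., Keyes, D.: Space-fractional diffusion with variable order and diffusivity: discretization and direct solution strategies. arXiv:2108.12772 (2021)
3. Azouani, A., Olson, E., Titi, E.S.: Continuous data assimilation using general interpolant observables. J. Nonlinear Sci. 24 (2014)
4. Bebendorf, M., Hackbusch, W.: Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. Numer. Math. 95 (2003)
5. Benson, D.A., Wheatcraft, S.W., Meerschaert, M.M.: Application of a fractional advection-dispersion equation. Water Resour. Res. 36 (2000)
6. Beylkin, G., Monzón, L.: Approximation by exponential sums revisited. Appl. Comput. Harmon. Anal. 28 (2010)
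7. Carneiro, E., Svaiter, B.F.: On the variation of maximal operators of convolution type. J. Funct. Anal. 265 (2013)
8. Cohen, M.B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A.B., Sidford, A.: Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. arXiv:1811.10722 (2018)
9. Hao, Z., Shi, S., Zhang, Z., Du, R.: A simple and fast finite difference method for the integral fractional Laplacian of variable order. arXiv:2406.10524 (2024)
10. Jia, J., Zheng, X., Wang, H.: A fast method for variable-order space-fractional diffusion equations. arXiv preprint (2019)
11. Jiang, S., Greengard, L.: A dual-space multilevel kernel-splitting framework for discrete and continuous convolution. arXiv preprint (2023)
12. Karkulik, M., Melenk, J.M.: $\mathcal H$-matrix approximability of inverses of discretizations of the fractional Laplacian. arXiv:1808.04274 (2018)
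13. Kyng, R., Meierhans, S., Probst Gutenberg, M.: Derandomizing directed random walks in almost-linear time. In: Proc. FOCS (2022)
14. Lawler, G.F., Limic, V.: Random Walk: A Modern Introduction. Cambridge University Press (2010)
15. Målqvist, A., Peterseim, D.: Localization of elliptic multiscale problems. Math. Comp. 83 (2014)
16. Owhadi, H.: Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. SIAM Rev. 59 (2017)
17. Peng, R., Spielman, D.A.: An efficient parallel solver for SDD linear systems. In: Proc. STOC (2014)
18. Veech, W.A.: A zero-one law for a class of random walks and a converse to Gauss' mean value theorem. Ann. of Math. 97 (1973)
19. Wang, H., Wang, K., Sircar, T.: A direct $O(N\log^2N)$ finite difference method for fractional diffusion equations. J. Comput. Phys. 229 (2010)
20. Xu, K., Darve, E.: Efficient numerical method for models driven by Lévy process via hierarchical matrices. arXiv:1812.08324 (2018)
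21. Zhou, S., Zhang, Y.: An accurate parallel finite difference method for the variable-order fractional Laplacian in heterogeneous media. arXiv:2610.17063 (2026)
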